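\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1J\sum_{j=1}^J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stochastic EKI with learned regularization]{Sharp rates and convergence for stochastic ensemble Kalman inversion with learned Tikhonov regularization}
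\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov ensemble Kalman inversion (TEKI) is a particle method for regularized inverse problems, and its regularization can be learned while the particles evolve. Weissmann, Chada, Schillings and Tong analysed stochastic TEKI for linear models, with variance inflation $t^{-\alpha}$ and a prescribed regularization that changes at speed $t^{-\beta}$, $\beta>1$. They bounded the best squared residual up to time $t$ by $\mathcal O(t^{-(1-\alpha)})$. We show that the optimal bound is $\mathcal O(t^{-2(\beta-\alpha)})$. It holds at time $t$ itself, for random regularization, and for every $\beta>\alpha$. We also give a necessary and sufficient condition for the residual to vanish. We then remove the hypothesis on the learning process. When the regularization is computed from the ensemble by the MAP rule or by covariance learning, the particles and hyperparameters converge almost surely, with rates, to a single stationary point of the hierarchical MAP functional. This holds for nonlinear analytic forward maps with bounded first and second derivatives, without convexity, and for every ensemble size. It also holds without inflation, on the affine span of the initial ensemble. For linear models with inflation we prove convergence of the bilevel rule as well.
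\end{abstract}

\maketitle

\section{Introduction}

Many questions in the applied sciences come down to estimating a parameter $u\in\R^d$ from an indirect measurement
\[
y=G(u)+\eta\in\R^K,\qquad \eta\sim\mathcal N(0,\Gamma).
\]
A standard estimate is a minimizer of the Tikhonov functional
\begin{equation}\label{eq:tik}
\frac12|y-G(u)|_\Gamma^2+\frac\lambda2\langle u,Lu\rangle ,
\end{equation}
where $\Gamma$ and $L$ are positive definite, $|\cdot|_\Gamma=|\Gamma^{-1/2}\cdot|$ and $\lambda>0$. Ensemble Kalman inversion (EKI) treats least-squares problems with $J$ interacting particles, whose sample covariances take the place of derivatives of $G$. Its version for \eqref{eq:tik} is called TEKI.

Good values of $\lambda$ and $L$ are rarely known in advance. Weissmann, Chada, Schillings and Tong \cite{WCST} proposed three rules for learning them during the run: bilevel optimization, a maximum a posteriori (MAP) update, and covariance learning. Their main theorem models the learning by a deterministic curve of precision matrices $\Lambda_t=\diag(\Gamma_t^{-1},\lambda_tL_t)$, which they write as $\Sigma_t^{-1}$. The curve is required to satisfy\footnote{Assumption 2.5 of \cite{WCST} also bounds from below the eigenvalues of the transformed inflation matrix. On the range of that matrix, such a bound follows from the first condition in \eqref{eq:old-ass}.}
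\begin{equation}\label{eq:old-ass}
\Lambda_t\succeq m_0I,\qquad \pm\dot\Lambda_t\preceq\frac{\Lambda_t}{t^\beta+R},\qquad \int_0^\infty\|\dot\Lambda_t\|\,dt<\infty,\qquad\beta>1 .
\end{equation}
Let $V_t$ be the mean squared residual of the particles with respect to the current Tikhonov minimizer, defined in \eqref{eq:V}. For linear $G$ and variance inflation of order $t^{-\alpha}$, \cite[Theorem 2.6]{WCST} states that
\begin{equation}\label{eq:old}
\E\Big[\min_{s\le t}V_s\Big]=\mathcal O\big(t^{-(1-\alpha)}\big).
\end{equation}

This leaves three questions. The first is the true rate of $V_t$ itself. The second is whether the proposed rules converge: they compute $\Lambda_t$ from the particles, so $\Lambda_t$ is random and \eqref{eq:old-ass} is not known to hold. The third, raised in the conclusion of \cite{WCST}, is what happens for nonlinear $G$. This paper addresses all three.

\subsection{Literature overview}

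EKI was formulated in \cite{ILS13} and studied in continuous time in \cite{SS17}. TEKI was introduced in \cite{CST20}. For the stochastic formulation with a fixed linear objective, Bl\"omker, Schillings, Wacker and Weissmann \cite{BSWW19} proved well-posedness and ensemble collapse, and obtained convergence faster than any power of $t$ under variance inflation. The analysis of \cite{WCST} extends their method to moving objectives.

For nonlinear models, Chada and Tong \cite{CT22} analysed a discrete scheme with inflation and varying step sizes. Weissmann \cite{W22} proved convergence of the deterministic TEKI flow for a fixed strongly convex objective. He treats the flow as a preconditioned gradient flow with an error controlled by the ensemble spread, and we adopt this point of view. Recent results cover non-smooth convex penalties \cite{W26} and inflation combined with dropout \cite{CHMW26}. Both concern linear models with a fixed objective.

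Adaptive choices of the iterative regularization in EKI are studied in \cite{IY21,PS22}, and hierarchical parametrizations in \cite{CIRS18}. Kim, Sanz-Alonso and Strang \cite{KSS23} alternate complete ensemble Kalman solves with hyperparameter updates, which approximates coordinate descent on a hierarchical MAP functional. We are not aware of an improvement of \eqref{eq:old}, or of a convergence theorem for finite-ensemble stochastic TEKI coupled to the rules of \cite{WCST}.

Our proofs use known tools. It\^o calculus for sample covariances and their inverses is developed for ensemble Kalman--Bucy filters in \cite{BDM}. The derivation of finite length from a gradient inequality is due to \L ojasiewicz. We use the subanalytic inequality of \cite{BDL07}; see \cite{Ben16,DK21} for versions of the argument with vanishing noise.

\subsection{Contributions of this work}

\begin{itemize}
\item We characterize when the inflated ensemble follows a moving minimizer, for any bounded, uniformly positive definite, progressively measurable $\Lambda_t$ (Theorem \ref{thm:track}). In the setting of \eqref{eq:old} we obtain $\E V_t=\mathcal O(t^{-2(\beta-\alpha)})$. This removes the minimum over time and more than doubles the exponent. The new exponent is optimal, and so is the condition $\beta>\alpha$ that replaces $\beta>1$.

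\item For the MAP and covariance learning rules, we prove that particles and hyperparameters converge almost surely to a single stationary point (Theorem \ref{thm:main}). Nothing is assumed about the speed or the convergence of the learning. The forward map may be nonlinear, the objective nonconvex, and the inflation absent.

\item For linear models with inflation and almost all data, these rules give $-\log V_t\asymp t^{1-\alpha}$ (Corollary \ref{cor:generic}). For linear models with inflation we also prove convergence of the bilevel rule (Corollary \ref{cor:bilevel}).
\end{itemize}

The main difficulty in Theorem \ref{thm:main} is that the preconditioner is random and degenerates, and no uniform bound on its condition number is available. The angle condition behind the usual \L ojasiewicz argument is therefore missing. We replace it by a pathwise comparison between the time integrals of the smallest and largest eigenvalues, which holds however $\Lambda_t$ is chosen (Proposition \ref{prop:clock}).

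Section \ref{sec:TEKI} analyses TEKI with a general random regularization. Section \ref{sec:adapt} treats the three learning rules, and Section \ref{sec:conc} concludes. The two theorems are proved in the appendices.

\section{Stochastic TEKI with random regularization}\label{sec:TEKI}

We first introduce the particle system. We then derive estimates on the ensemble that do not depend on how the regularization is chosen, and state the tracking theorem.

\subsection{The particle system}

As in \cite{CST20,WCST}, put
\[
F(u)=\begin{bmatrix}G(u)\\u\end{bmatrix},\qquad z=\begin{bmatrix}y\\0\end{bmatrix},\qquad \cI_t(u)=\frac12\big|\Lambda_t^{1/2}(F(u)-z)\big|^2 .
\]
For particles $u^{(1)},\dots,u^{(J)}$ let $\bar u$ and $\bar F$ be the sample means of $u^{(j)}$ and $F(u^{(j)})$. Set $e^{(j)}=u^{(j)}-\bar u$ and
\[
C=\avg e^{(j)}e^{(j)\top},\qquad C^{up}=\avg e^{(j)}\big(F(u^{(j)})-\bar F\big)^\top .
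\]
We study
\begin{equation}\label{eq:sde}
du^{(j)}_t=\big(C^{up}_t+\eps_tBF'(\bar u_t)^\top\big)\Lambda_t\big(z-F(u_t^{(j)})\big)dt+C^{up}_t\Lambda_t^{1/2}dW^{(j)}_t .
\end{equation}
Here $B$ is symmetric positive definite, and the $W^{(j)}$ are independent Brownian motions in $\R^{K+d}$ for a filtration $(\mathcal F_t)$. We consider two regimes, each with its own time scale $\ell_t$:
\begin{itemize}
\item[(I)] \emph{inflation}: $\eps_t=(t^\alpha+R)^{-1}$ with $\alpha\in(0,1)$, $R>0$, and $\ell_t=(1+t)^{1-\alpha}$;
\item[(N)] \emph{no inflation}: $\eps_t=0$ and $\ell_t=\log(2+t)$.
\end{itemize}
For linear $G$, regime (I) is the equation of \cite[Section 2.4]{WCST}. For nonlinear $G$ its inflation term uses the Jacobian at the mean. Regime (N) is the unmodified, derivative-free stochastic TEKI.

\begin{assumption}\label{ass}
The following hold throughout.
\begin{itemize}
\item[(a)] $G$ is $C^2$ with bounded first and second derivatives.
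\item[(b)] $\Lambda_t$ is symmetric and progressively measurable, and $m_0I\preceq\Lambda_t\preceq m_1I$ for constants $0<m_0\le m_1$.
\item[(c)] $J\ge2$, and the initial particles are $\mathcal F_0$-measurable and almost surely not all equal.
\end{itemize}
\end{assumption}

Condition (b) follows from \eqref{eq:old-ass}, and it allows $\Lambda_t$ to depend on the whole past of the ensemble. By (a) and (b),
\begin{equation}\label{eq:growth}
|\nabla\cI_t(u)|+\|\nabla^2\cI_t(u)\|\le c(1+|u|),\qquad \cI_t(u)\ge\tfrac{m_0}2|u|^2 .
\end{equation}
Here and below $c,c'$ are positive deterministic constants and $Z\ge1$ is an almost surely finite random variable. They do not depend on time and may change at each occurrence.

Let $\cS=\R^d$ in regime (I) and $\cS=\operatorname{span}\{e_0^{(j)}\}$ in regime (N). Let $\Pi$ be the orthogonal projection onto $\cS$, and let $\cX=\bar u_0+\cS$ be the search space. Thus $\cX=\R^d$ also in regime (N) if $J>d$ and the initial particles are in general position. When proving almost sure statements, we may restrict to $\mathcal F_0$-measurable events on which the initial data are bounded and $\dim\cS$ is constant.

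\subsection{Well-posedness and ensemble collapse}

We use two standard facts about martingales.

\begin{lemma}\label{lem:mart}
Let $N$ be a continuous local martingale with $N_0=0$.
\begin{itemize}
\item[(a)] For every $\delta>0$, $\sup_t(|N_t|-\delta\langle N\rangle_t)<\infty$ almost surely. This also holds if $N$ is defined only before a predictable time.
\item[(b)] Let $\sigma_t\uparrow\infty$ be continuous, adapted and nonnegative. If $d\langle N\rangle_t\le Ze^{-a\sigma_t}d\sigma_t$ for a constant $a>0$, then $N_t$ converges and $|N_\infty-N_t|\le Ze^{-a\sigma_t/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), the nonnegative local martingales $\exp(\pm2\delta N-2\delta^2\langle N\rangle)$ have bounded paths. For (b), $Y=\int e^{a\sigma/4}dN$ has finite total quadratic variation, so its paths are bounded. Integration by parts in $dN=e^{-a\sigma/4}dY$ gives $|N_T-N_t|\le2e^{-a\sigma_t/4}\sup|Y|$ for $T\ge t$.
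\end{proof}

Define the spread and an intrinsic clock by
\[
v_t=\tr C_t,\qquad \sigma_t=\int_0^t(v_s+\eps_s)\,ds .
\]
Write $F'=F'(\bar u)$ and $S=C^{up}\Lambda(C^{up})^\top$. We have $|e^{(j)}|^2\le Jv$ and $\sum_je^{(j)}=0$, and the last $d$ columns of $C^{up}$ form the matrix $C$. Hence, with Taylor remainders $n^{(j)}$ satisfying $|n^{(j)}|\le cv$,
\begin{equation}\label{eq:taylor}
C^{up}=CF'^\top+\avg e^{(j)}n^{(j)\top},\qquad \|C^{up}\|\le cv,\qquad S\succeq m_0C^2 .
\end{equation}
The noise in $de^{(j)}$ is $C^{up}\Lambda^{1/2}d(W^{(j)}-\bar W)$, with covariance $\frac{J-1}JS\,dt$. It\^o's formula therefore gives
\begin{equation}\label{eq:cov}
dC=-\tfrac{J+1}JS\,dt-\eps\big(C^{up}\Lambda F'B+(C^{up}\Lambda F'B)^\top\big)dt+dX+dX^\top,
\end{equation}
where
\begin{equation}\label{eq:X}
dX=\avg C^{up}\Lambda^{1/2}dW^{(j)}e^{(j)\top},\qquad d\langle X_{ik},X_{lm}\rangle=\frac1JS_{il}C_{km}\,dt .
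\end{equation}

\begin{proposition}\label{prop:collapse}
In both regimes, solutions of \eqref{eq:sde} do not explode, and almost surely, for all $t\ge0$,
\begin{equation}\label{eq:collapse}
Z^{-1}e^{-c'\sigma_t}\le v_t\le Ze^{-c\sigma_t},\qquad c\ell_t-Z\le\sigma_t\le c'\ell_t+Z .
\end{equation}
\end{proposition}

\begin{proof}
Let $\zeta$ be the first time at which the solution explodes or $v$ vanishes. The process $w=\tr(B^{-1}C)$ is comparable to $v$. By \eqref{eq:cov} its drift is
\[
-\tfrac{J+1}J\tr(B^{-1}S)-2\eps\tr(C^{up}\Lambda F'),
\]
and $d\langle w\rangle\le cv^3dt$. From \eqref{eq:taylor} and $F'^\top\Lambda F'\succeq m_0I$ we get
\[
cv^2\le\tr(B^{-1}S)\le c'v^2,\qquad m_0v-cv^{3/2}\le\tr(C^{up}\Lambda F')\le c'v .
\]
So before $\zeta$ we have $d\log w=a_t\,dt+dN$, where $d\langle N\rangle\le cv\,dt$ and, for some $c_1>0$,
\[
-c(v+\eps)\le a_t\le-2c_1(v+\eps)+c\eps v^{1/2}\le-c_1(v+\eps)+(c'\eps^2-c_1\eps)^+ .
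\]
The last step is Young's inequality. The final term is bounded and vanishes for large $t$. Lemma \ref{lem:mart}(a) gives $|N_t|\le Z+c_1\sigma_t/2$, and the bounds on $v_t$ follow for $t<\zeta$.

In particular $v$ is bounded on $[0,\zeta)$. If $\zeta<\infty$, then $\sigma$ is bounded there too, so $v$ stays away from zero. Until $v$ exceeds a given level, the equation for $\bar u$ has a drift of linear growth and a bounded diffusion coefficient, so $\bar u$ does not explode. Hence $\zeta=\infty$.

In regime (I), $\sigma_t\ge\int_0^t\eps_s\,ds\ge c\ell_t-c'$. Thus $\int_0^\infty v\,dt<\infty$, which gives the upper bound on $\sigma_t$. In regime (N), $\dot\sigma=v$, and integrating the bounds on $v$ gives $e^{c\sigma_t}\le1+cZt$ and $e^{c'\sigma_t}\ge1+c't/Z$.
\end{proof}

The coefficients of \eqref{eq:sde} are locally Lipschitz, so there is a unique global strong solution for each given process $\Lambda$. The same holds for the coupled systems of Section \ref{sec:adapt}, whose learning rules are locally Lipschitz and keep the hyperparameters in a compact set.

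Put $D_t=C_t+\eps_tB$ and $g_t=\nabla\cI_t(\bar u_t)$, so that $\|D_t\|\le c\dot\sigma_t$. By \eqref{eq:taylor}, the drift of each particle differs from $-D_tg_t$ by at most $cv^{3/2}(1+|\bar u|)+c(v+\eps)v^{1/2}$. Consequently every $x\in\{\bar u,u^{(1)},\dots,u^{(J)}\}$ satisfies
\begin{equation}\label{eq:flow}
\begin{gathered}
dx_t=-D_tg_t\,dt+b_t\,dt+dM_t,\qquad |x_t-\bar u_t|\le Ze^{-c\sigma_t},\\
|b_t|\le Ze^{-c\sigma_t}(1+|\bar u_t|)\dot\sigma_t,\qquad \tr d\langle M\rangle_t\le Ze^{-c\sigma_t}d\sigma_t ,
\end{gathered}
\end{equation}
with a local martingale $M$. By Lemma \ref{lem:mart}(b), $|M_\infty-M_t|\le Ze^{-c\sigma_t}$.

\subsection{The smallest eigenvalue of the preconditioner}

Let $\mu_t$ be the smallest eigenvalue of $D_t$ on $\cS$, and put $\tau_t=\int_0^t\mu_s\,ds$. The next result shows that $\tau_t$ keeps pace with $\sigma_t$, which controls the integral of the largest eigenvalue.

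\begin{proposition}\label{prop:clock}
In both regimes, almost surely, the particles stay in $\cX$, $\mu_t>0$, and
\[
c\sigma_t-Z\le\tau_t\le c'\sigma_t\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{proof}
The upper bound follows from $\|D_t\|\le c\dot\sigma_t$. In regime (I) the rest follows from $\mu_t\ge c\eps_t$ and $\int_0^\infty v\,dt<\infty$.

Consider regime (N). The matrix $E=(e^{(1)},\dots,e^{(J)})$ is a left factor of $C^{up}$. It therefore solves $dE=E\,dY$ for a continuous $J\times J$ semimartingale $Y$. The stochastic exponential of $Y$ is invertible, so $E_t$ has range $\cS$ for all $t$. Thus the particles stay in $\cX$, and $C_t$ is invertible on $\cS$.

Let $r=\dim\cS$ and regard $C,S,X$ as operators on $\cS$. Put $P=C^{-1}$, $q=\tr(PS)$ and $p=\tr(P^2S)$. From \eqref{eq:X},
\[
(dX+dX^\top)P(dX+dX^\top)=\tfrac1J\big((r+2)S+qC\big)dt .
\]
It\^o's formula and \eqref{eq:cov} now give
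\begin{align*}
d\log\det C&=-\tfrac{J+r+2}J\,q\,dt+2\tr(P\,dX),\\
d\tr P&=\tfrac1J\big((J+r+3)p+q\tr P\big)dt-2\tr(P^2dX).
\end{align*}
Consider the scale-invariant quantity $\chi=\log\tr P+\frac1r\log\det C$. It is nonnegative by the inequality between the arithmetic and geometric means. Dropping the negative It\^o correction of $\log\tr P$, we find
\begin{equation}\label{eq:chi}
0\le\chi_t\le\chi_0+\frac{J+r+3}J\int_0^t\frac p{\tr P}\,ds-\frac{J+2}{Jr}\int_0^tq\,ds+N_t .
\end{equation}
Here $dN=2\tr(TP\,dX)$ with $T=I/r-P/\tr P$. Since $T$ commutes with $P$ and $\|T\|\le1$,
\[
d\langle N\rangle=\tfrac4J\tr(ST^2P)\,dt\le\tfrac4Jq\,dt .
\]
By Lemma \ref{lem:mart}(a), $N_t\le Z+\frac{J+2}{2Jr}\int_0^tq\,ds$.

It remains to estimate $q$ and $p$. By \eqref{eq:taylor}, $q\ge m_0v$. Since $\frac1J\sum_j|Pe^{(j)}|^2=\tr P$, the same display bounds the Frobenius norm of $PC^{up}$ by $c+cv(\tr P)^{1/2}$. As $\tr P\ge1/\mu$,
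\[
\frac p{\tr P}\le\frac{m_1\|PC^{up}\|_F^2}{\tr P}\le c(\mu+v^2).
\]
Finally, $\int_0^\infty v^2dt\le Z\int_0^\infty e^{-c\sigma}d\sigma<\infty$. Inserting these bounds in \eqref{eq:chi} gives $m_0\sigma_t\le\int_0^tq\,ds\le Z+c\tau_t$.
\end{proof}

\subsection{Sharp convergence for time-varying $\Lambda_t$}

Suppose that $\cI_t$ has a unique minimizer $u_t^*$. The residual considered in \cite{WCST} is
\begin{equation}\label{eq:V}
V_t=\avg\big|\Lambda_t^{1/2}\big(F(u_t^{(j)})-F(u_t^*)\big)\big|^2 .
\end{equation}
It is comparable to $\frac1J\sum_j|u_t^{(j)}-u_t^*|^2$, because $F$ is bi-Lipschitz. Its size is determined by the motion of the minimizer over a window of length $t^\alpha$,
\[
\omega_t=\sup_{t\le s\le t+t^\alpha}|u_s^*-u_t^*| .
\]

\begin{thm}\label{thm:track}
Consider regime \textup{(I)}. Suppose that $\nabla^2\cI_t\succeq m_2I$ for a constant $m_2>0$, which is automatic for linear $G$.
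\begin{itemize}
\item[(i)] Almost surely, for every $\gamma\ge0$,
\[
c\limsup_{t\to\infty}t^\gamma\omega_t\le\limsup_{t\to\infty}t^\gamma V_t^{1/2}\le c'\limsup_{t\to\infty}t^\gamma\omega_t .
\]
In particular, $V_t\to0$ if and only if $\omega_t\to0$.

\item[(ii)] Let $\Lambda_t$ be absolutely continuous with
\begin{equation}\label{eq:speed}
\|\dot\Lambda_t\|\le c(1+t)^{-\beta}
\end{equation}
for some $\beta>\alpha$. Then $V_t=\mathcal O(t^{-2(\beta-\alpha)})$ almost surely. If $G$ is linear and $\E V_0<\infty$, then also
\[
\E V_t=\mathcal O\big(t^{-2(\beta-\alpha)}\big).
\]

\item[(iii)] Let $G(u)=Au$ with $A^\top\Gamma^{-1}y\ne0$, and let $\beta\ge\alpha$. There is a deterministic $\Lambda_t=\diag(\Gamma^{-1},\lambda_tL)$ satisfying \eqref{eq:speed}, and also \eqref{eq:old-ass} if $\beta>1$, such that
\[
\limsup_{t\to\infty}t^{2(\beta-\alpha)}\E V_t>0\quad\text{and}\quad\limsup_{t\to\infty}t^{2(\beta-\alpha)}V_t>0\ \text{ a.s.}
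\]
\end{itemize}
\end{thm}

\begin{proof}
See Appendix \ref{app:track}.
\end{proof}

Part (i) needs no continuity of $\Lambda_t$. For example, $V_t\to0$ on the event that $\Lambda_t$ converges, however slowly. Part (iii) with $\beta=\alpha$ shows that convergence can fail at the threshold.

\section{Learning the regularization from the ensemble}\label{sec:adapt}

We now couple \eqref{eq:sde} to continuous-time versions of the parameter updates in \cite[Algorithms 1--3]{WCST}. The hyperparameters start in a compact convex set and are kept there by the Euclidean projection $\cP$ onto that set. Assumption \ref{ass}(b) then holds by construction. Fix $0<\underline\lambda<\overline\lambda$.

\subsection{Bilevel learning}

Let $G(u)=Au$ with $A\ne0$, and let $\Lambda_t=\diag(\Gamma^{-1},\lambda_tL)$ with $\lambda_t\in[\underline\lambda,\overline\lambda]$. The minimizer of \eqref{eq:tik} is $T_\lambda y$, where $T_\lambda=(A^\top\Gamma^{-1}A+\lambda L)^{-1}A^\top\Gamma^{-1}$. The bilevel rule treats each particle as a ground truth and descends the expected reconstruction error
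\[
f(\lambda,u)=\tfrac12\E_\eta|T_\lambda(Au+\eta)-u|^2=\tfrac12|(T_\lambda A-I)u|^2+\tfrac12\tr(T_\lambda\Gamma T_\lambda^\top).
\]
We evaluate this expectation exactly, whereas \cite{WCST} samples it. With learning rate $(1+t)^{-\beta}$ the rule reads
\begin{equation}\label{eq:bilevel}
\dot\lambda_t=(1+t)^{-\beta}\Big[\cP\Big(\lambda_t-\avg\partial_\lambda f(\lambda_t,u_t^{(j)})\Big)-\lambda_t\Big].
\end{equation}
For $\beta>1$ the learning rate is integrable, so $\lambda_t$ may stop short of a stationary value. Theorem \ref{thm:track} lets us take $\beta\le1$ and use a two-time-scale argument in the spirit of \cite{Bor97}.

\begin{corollary}\label{cor:bilevel}
Consider regime \textup{(I)} with the rule \eqref{eq:bilevel} and $\alpha<\beta\le1$. Almost surely, $V_t=\mathcal O(t^{-2(\beta-\alpha)})$, $\lambda_t$ has a limit $\lambda_\infty$, and all particles converge to $u_\infty=T_{\lambda_\infty}y$. Moreover, $\lambda_\infty$ is a stationary point of $f(\cdot,u_\infty)$ on $[\underline\lambda,\overline\lambda]$.
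\end{corollary}

\begin{proof}
The bracket in \eqref{eq:bilevel} is bounded, so Theorem \ref{thm:track}(ii) gives the bound on $V_t$. In particular $u_t^{(j)}-T_{\lambda_t}y\to0$. Put $k(\lambda)=(\partial_\lambda f)(\lambda,T_\lambda y)$ and $\phi(\lambda)=\cP(\lambda-k(\lambda))-\lambda$. Then
\[
\dot\lambda_t=(1+t)^{-\beta}\big(\phi(\lambda_t)+o(1)\big).
\]
The function $k$ is rational. As $\lambda\to\infty$ we have $T_\lambda\sim\lambda^{-1}\hat T$ and $\partial_\lambda T_\lambda\sim-\lambda^{-2}\hat T$, where $\hat T=L^{-1}A^\top\Gamma^{-1}\ne0$. Hence $k(\lambda)=-\lambda^{-3}\tr(\hat T\Gamma\hat T^\top)+\mathcal O(\lambda^{-4})$, and $k$ is not identically zero. A zero of $\phi$ is an endpoint or a zero of $k$, so $\phi$ has finitely many zeros.

A level at which $\phi\neq0$ can eventually be crossed by $\lambda_t$ in one direction only. No such level can lie strictly between $\liminf\lambda_t$ and $\limsup\lambda_t$, so $\lambda_t$ converges. Since $\beta\le1$, the limit satisfies $\phi(\lambda_\infty)=0$, which is the stationarity condition.
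\end{proof}

\subsection{MAP formulation and covariance learning}

We treat these two rules together. Let $\Theta\subset\R^n$ be nonempty, compact, convex and semialgebraic. Let $\theta\mapsto\Lambda(\theta)$ be an injective affine map into the symmetric matrices, with $\Lambda(\theta)$ positive definite on $\Theta$. The hierarchical MAP functional and its reduced form are
\[
\cH(u,\theta)=\tfrac12\big|\Lambda(\theta)^{1/2}(F(u)-z)\big|^2-\tfrac12\log\det\Lambda(\theta),\qquad \cJ(u)=\min_{\theta\in\Theta}\cH(u,\theta).
\]
The function $\cH(u,\cdot)$ is strongly convex on $\Theta$, with a modulus $\nu\in(0,1]$ independent of $u$. Its minimizer $\theta^*(u)$ is therefore unique and locally Lipschitz in $u$. By the envelope theorem, $\cJ$ has the locally Lipschitz gradient $\nabla\cJ(u)=\nabla_u\cH(u,\theta^*(u))$. In general $\cJ$ is not convex, even for linear $G$.

Take either $x^{(j)}=u^{(j)}$ for all $j$, or $x^{(j)}=\bar u$ for all $j$. Put $\cH_t(\theta)=\frac1J\sum_j\cH(x_t^{(j)},\theta)$. We set $\Lambda_t=\Lambda(\theta_t)$, where $\theta_t$ is given by one of the rules
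\begin{align}
\theta_t&=\argmin_{\theta\in\Theta}\cH_t(\theta),\tag{M}\label{eq:M}\\
\dot\theta_t&=\cP\big(\theta_t-\nabla\cH_t(\theta_t)\big)-\theta_t,\qquad\theta_0\in\Theta.\tag{G}\label{eq:G}
\end{align}
The main example splits $u$ into blocks $u_k\in\R^{d_k}$ and takes
\begin{equation}\label{eq:block}
\Lambda(\theta)=\diag(\Gamma^{-1},\theta_1I_{d_1},\dots,\theta_nI_{d_n}),\qquad\Theta=[\underline\lambda,\overline\lambda]^n .
\end{equation}
For $n=1$ and $x^{(j)}=u^{(j)}$, rule \eqref{eq:M} is $\theta_t=\cP\big(Jd/\sum_j|u_t^{(j)}|^2\big)$. This is the update of \cite[Algorithm 2]{WCST}, in coordinates where $L=I$. For $n=d$ and $x^{(j)}=\bar u$, a unit Euler step of \eqref{eq:G} is $\theta_k\mapsto\cP\big(\theta_k-\frac12\bar u_k^2+\frac1{2\theta_k}\big)$. This is the update of \cite[Algorithm 3]{WCST}, followed by projection. The general setting also allows learning the noise level or a full precision matrix.

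If $G$ is real analytic, the epigraph of $\cJ$ is the projection of a semianalytic set along the compact factor $\Theta$. So $\cJ|_\cX$ is a subanalytic $C^1$ function. By \cite[Theorem 3.1]{BDL07}, for each critical point $a$ of such a function there are $\kappa\in[\frac12,1)$ and $c_a>0$ with
\begin{equation}\label{eq:loj}
|\cJ(u)-\cJ(a)|^\kappa\le c_a|\Pi\nabla\cJ(u)|\qquad\text{for all $u\in\cX$ near $a$}.
\end{equation}
At noncritical points \eqref{eq:loj} is trivial. At a nondegenerate critical point it holds with $\kappa=\frac12$.

\begin{thm}\label{thm:main}
Let $G$ be real analytic. Consider \eqref{eq:sde} in regime \textup{(I)} or \textup{(N)}, coupled to rule \eqref{eq:M} or \eqref{eq:G}. Almost surely, there is $u_\infty\in\cX$ such that
\[
u_t^{(j)}\to u_\infty\ \text{ for all }j,\qquad\theta_t\to\theta_\infty=\theta^*(u_\infty),\qquad\Pi\nabla\cJ(u_\infty)=0 .
\]
Thus $(u_\infty,\theta_\infty)$ is a stationary point of $\cH$ on $\cX\times\Theta$. If \eqref{eq:loj} holds at $u_\infty$ with exponent $\kappa$, then
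\begin{equation}\label{eq:rate}
\max_j|u_t^{(j)}-u_\infty|+|\theta_t-\theta_\infty|\le Z\varphi_t,\qquad
\varphi_t=\begin{cases}e^{-\ell_t/Z},&\kappa=\frac12,\\[2pt] \ell_t^{-\frac{1-\kappa}{2\kappa-1}},&\kappa>\frac12 .\end{cases}
\end{equation}
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}\label{rem:local}
For an analytic $G$ with unbounded derivatives, such as a discretized lognormal Darcy model, the conclusion holds almost surely on the event that the particles stay bounded. To see this, multiply $G$ by a smooth cut-off equal to one on the ball of radius $m+1$, where $m\in\mathbb N$. Paths that stay in the ball of radius $m$ are unchanged, and the proof uses analyticity only near the closure of the path of $\bar u$.
\end{remark}

\subsection{Linear setting: the rate for generic data}

For linear models the first case of \eqref{eq:rate} is the typical one.

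\begin{corollary}\label{cor:generic}
In Theorem \ref{thm:main}, let $G(u)=Au$ and $\cX=\R^d$, and let $\Lambda(\theta)$ be given by \eqref{eq:block}. For Lebesgue-almost every $y$, almost surely,
\[
Z^{-1}e^{-c\ell_t}\le V_t\le Ze^{-\ell_t/Z}\qquad\text{for all }t\ge0 .
\]
Thus $-\log V_t\asymp t^{1-\alpha}$ with inflation, and $-\log V_t\asymp\log t$ without it.
\end{corollary}

\begin{proof}
The lower bound follows from $V_t\ge m_0v_t$ and \eqref{eq:collapse}. For the upper bound, $u_\infty$ minimizes the convex function $\cH(\cdot,\theta_\infty)$, so $|u_t^*-u_\infty|\le c|\theta_t-\theta_\infty|$. By \eqref{eq:rate} it suffices to show that, for almost every $y$, all critical points of $\cJ$ are nondegenerate.

We have $\nabla\cJ(u)=A^\top\Gamma^{-1}(Au-y)+\Phi(u)$ with $\Phi(u)_k=\theta_k^*(u)u_k$. Each block of $\Phi(u)$ equals $\underline\lambda u_k$, $\overline\lambda u_k$ or $d_ku_k/|u_k|^2$. Let $\Phi_s$, $s\in\{1,2,3\}^n$, be the maps obtained by fixing one formula in each block. Each $\Phi_s$ is a diffeomorphism of its open domain onto itself. Let $u$ be critical and put $w=\Gamma^{-1}(y-Au)$. Then $\Phi_s(u)=A^\top w$ for some $s$, and so
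\[
y=Y_s(w):=\Gamma w+A\Phi_s^{-1}(A^\top w).
\]
If $u_k$ lies where two of the formulas meet, then $|(A^\top w)_k|^2\in\{d_k\underline\lambda,d_k\overline\lambda\}$. Such $w$ form a null set, and so do their images under the smooth maps $Y_s$. By Sard's theorem, the critical values of the $Y_s$ also form a null set. For all other $y$, the function $\cJ$ is smooth near $u$, and
\[
\det\nabla^2\cJ(u)=\det\Phi_s'(u)\,\det\Gamma^{-1}\,\det Y_s'(w)\ne0 .\qedhere
\]
\end{proof}

Since $y=Au^\dagger+\eta$ has a density for every ground truth $u^\dagger$, the exceptional data occur with probability zero.

\section{Conclusion}\label{sec:conc}

With inflation and strongly convex objectives, the polynomial rate of stochastic TEKI is determined by how far the Tikhonov minimizer moves in a time window of length $t^\alpha$. This gives the optimal form of the bound \eqref{eq:old}. For the MAP and covariance learning rules no hypothesis on that motion is needed, because particles and hyperparameters decrease a common energy up to integrable errors.

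Several questions remain open. The limit in Theorem \ref{thm:main} is stationary, but we have not shown that it is a local minimizer. The bilevel rule is covered only for linear models with inflation. Finally, all results are in continuous time, and the discrete iterations need a separate analysis.

\appendix

\section{Proof of Theorem \ref{thm:track}}\label{app:track}

\subsection*{Step 1: reduction to an ordinary differential equation}
For each path of $\Lambda$, let $x$ solve
\[
\dot x_t=-\eps_tB\nabla\cI_t(x_t),\qquad x_0=0 .
\]
Write $|\cdot|_B=|B^{-1/2}\cdot|$. If an absolutely continuous curve satisfies $\dot{\tilde x}=-\eps B\nabla\cI_t(\tilde x)+\xi$, strong convexity gives, almost everywhere,
\begin{equation}\label{eq:contr}
\frac d{dt}|\tilde x-x|_B\le-c_1\eps_t|\tilde x-x|_B+|\xi_t|_B,\qquad c_1=m_2\lambda_{\min}(B).
\end{equation}
For $\tilde x\equiv0$ we have $|\xi_t|\le c\eps_t$, so $|x_t|\le c$. Also $|u_t^*|\le c$, by \eqref{eq:growth} and $\cI_t(u_t^*)\le\cI_t(0)$.

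Next take $\tilde x_t=\bar u_t+M_\infty-M_t$, where $b$ and $M$ come from \eqref{eq:flow} for $\bar u$. Then
\[
\xi=\eps B\big(\nabla\cI_t(\tilde x)-\nabla\cI_t(\bar u)\big)-Cg+b .
\]
By \eqref{eq:growth}, \eqref{eq:collapse} and \eqref{eq:flow}, $|\xi_t|_B\le Ze^{-c\ell_t}(1+|\tilde x_t-x_t|_B)$. For large $t$ we have $Ze^{-c\ell_t}\le c_1\eps_t/2$. So \eqref{eq:contr} and Gronwall's inequality give $|\tilde x_t-x_t|\le Ze^{-c\ell_t}$, and hence $\max_j|u_t^{(j)}-x_t|\le Ze^{-c\ell_t}$. With $\delta_t=|x_t-u_t^*|_B$ we conclude that
\begin{equation}\label{eq:shadow}
c\delta_t-Ze^{-c\ell_t}\le V_t^{1/2}\le c'\delta_t+Ze^{-c\ell_t}.
\end{equation}

\subsection*{Step 2: proof of (i)}
Put $t^+=t+t^\alpha$. Then $\int_t^{t^+}\eps_s\,ds\to1$ and $t^+/t\to1$. On $[t,t^+]$ apply \eqref{eq:contr} to the constant curve $\tilde x_s=u_t^*$. For this curve $|\xi_s|\le c\eps_s|u_t^*-u_s^*|\le c\eps_s\omega_t$. For large $t$ we obtain
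\[
\delta_{t^+}\le e^{-c_1/2}\delta_t+c\omega_t .
\]
Given $\gamma\geq0$, there is therefore a time $T$ such that
\[
(t^+)^\gamma\delta_{t^+}\le e^{-c_1/4}t^\gamma\delta_t+2ct^\gamma\omega_t\qquad\text{for }t\ge T .
\]
Every time after $T$ is reached from $[T,T^+)$ by iterating $t\mapsto t^+$, and $\delta$ is bounded. Summing a geometric series gives $\limsup t^\gamma\delta_t\le c'\sup_{t\ge T}t^\gamma\omega_t$. Letting $T\to\infty$ and using \eqref{eq:shadow} proves the upper bound.

For the lower bound, note that $|\dot x_s|\le c\eps_s\delta_s$ and
\[
|u_s^*-u_t^*|\le|u_s^*-x_s|+|x_s-x_t|+|x_t-u_t^*| .
\]
Hence
\begin{equation}\label{eq:lower}
\omega_t\le c\sup_{t\le s\le t^+}\delta_s ,
\end{equation}
and \eqref{eq:shadow} completes the proof of (i).

\subsection*{Step 3: proof of (ii)}
By strong convexity,
\[
m_2|u_s^*-u_t^*|\le|\nabla\cI_s(u_t^*)-\nabla\cI_t(u_t^*)|\le c\|\Lambda_s-\Lambda_t\| .
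\]
So $\omega_t=\mathcal O(t^{\alpha-\beta})$, and the almost sure bound follows from (i).

Now let $G$ be linear. Put $H_t=F'^\top\Lambda_tF'$, $r^{(j)}=u^{(j)}-u^*$ and $\psi_t=(1+t)^{-\beta}$. Then $V=\frac1J\sum_j\langle r^{(j)},Hr^{(j)}\rangle$ and $\|\dot H\|+|\dot u^*|\le c\psi$. The process $r^{(j)}$ has drift $-DHr^{(j)}-\dot u^*$ and noise covariance $CHC\,dt$. The drift of $V$ is thus at most
\[
-\frac2J\sum_{j=1}^J\big\langle Hr^{(j)},(C+\eps B)Hr^{(j)}\big\rangle+\tr(HCHC)+c\psi\big(V+V^{1/2}\big).
\]
As in \cite{BSWW19,WCST}, the inequality $\frac1J\sum_jr^{(j)}r^{(j)\top}\succeq C$ shows that the terms containing $C$ have a nonpositive sum. The term containing $B$ is at most $-2c_2\eps V$, where $c_2=m_0\lambda_{\min}(B)$. By Young's inequality, the drift is at most
\[
-(c_2\eps-c_3\psi)V+c_3\psi^2/\eps
\]
for a constant $c_3$. Let $k_t=\int_0^t(c_2\eps_s-c_3\psi_s)ds$. The process
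\[
e^{k_t}V_t-c_3\int_0^te^{k_s}\psi_s^2\eps_s^{-1}ds
\]
is a local supermartingale with a deterministic lower bound on bounded time intervals. By Fatou's lemma,
\[
\E V_t\le e^{-k_t}\E V_0+c_3e^{-k_t}\int_0^te^{k_s}\psi_s^2\eps_s^{-1}ds .
\]
Since $\beta>\alpha$, we have $\dot k_t\sim c_2t^{-\alpha}$. Since also $\alpha<1$,
\[
\frac d{dt}\big(e^{k_t}t^{2\alpha-2\beta}\big)\sim c_2e^{k_t}t^{\alpha-2\beta}\sim c_2e^{k_t}\psi_t^2\eps_t^{-1}.
\]
L'H\^opital's rule now gives $\E V_t=\mathcal O(t^{2\alpha-2\beta})$.

\subsection*{Step 4: proof of (iii)}
Let $\lambda_t=2+\sin\phi_t$, where $\dot\phi_t=(t^\beta+R)^{-1}$. If $\beta>1$, choose $\phi_0$ so that $\phi_t\to0$. Since $|\dot\lambda_t|\le\lambda_t/(t^\beta+R)$, the conditions on $\Lambda_t$ hold. The identity
\[
u_s^*-u_t^*=(\lambda_t-\lambda_s)H_s^{-1}LH_t^{-1}A^\top\Gamma^{-1}y
\]
shows that $|u_s^*-u_t^*|\ge c|\lambda_s-\lambda_t|$. Moreover $\phi_{t^+}-\phi_t\sim t^{\alpha-\beta}$. Hence $\omega_t\ge ct^{\alpha-\beta}$ for all large $t$ if $\beta>1$, and for all large $t$ with $\phi_t\in2\pi\mathbb Z$ if $\beta\le1$.

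In this example $\delta$ is deterministic. By \eqref{eq:lower} there are deterministic times $t_i\to\infty$ with $\delta_{t_i}\ge ct_i^{\alpha-\beta}$. By \eqref{eq:shadow}, $\liminf_it_i^{2(\beta-\alpha)}V_{t_i}\ge c$ almost surely. Fatou's lemma gives the same bound for $\E V_{t_i}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Define
\[
Q_t=\avg\big(F(x_t^{(j)})-z\big)\big(F(x_t^{(j)})-z\big)^\top ,
\]
so that $\cH_t(\theta)=\frac12\tr(\Lambda(\theta)Q_t)-\frac12\log\det\Lambda(\theta)$. Let $\hat\theta_t$ minimize $\cH_t$ over $\Theta$. The energy and the learning gap are
\[
\cE_t=\cH_t(\theta_t),\qquad\Delta_t=\cH_t(\theta_t)-\cH_t(\hat\theta_t)\ge\tfrac\nu2|\theta_t-\hat\theta_t|^2 .
\]
Inequalities between differentials are understood after integration over an arbitrary time interval.

\subsection*{Step 1: learning decreases the energy}
We claim that both rules satisfy
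\begin{equation}\label{eq:descent}
d\cE_t\le\tfrac12\tr(\Lambda_t\,dQ_t)-\nu\Delta_t\,dt .
\end{equation}
Under \eqref{eq:M} we have $\Delta=0$, and for $s\le t$,
\[
\cE_t-\cE_s\le\cH_t(\theta_s)-\cH_s(\theta_s)=\tfrac12\tr\big(\Lambda_s(Q_t-Q_s)\big).
\]
Sum this over a partition and let the mesh tend to zero. Since $\Lambda$ is continuous and adapted, the sums converge in probability to the It\^o integral. This gives \eqref{eq:descent} on intervals with rational endpoints, and then on all intervals by continuity.

Under \eqref{eq:G}, the product rule gives $d\cE=\frac12\tr(\Lambda\,dQ)+\langle\nabla\cH_t(\theta_t),\dot\theta_t\rangle dt$. The point $\theta_t+\dot\theta_t$ minimizes $\vartheta\mapsto\langle\nabla\cH_t(\theta_t),\vartheta-\theta_t\rangle+\frac12|\vartheta-\theta_t|^2$ over $\Theta$. As is usual for projected gradient methods, we compare it with $\theta_t+\nu(\hat\theta_t-\theta_t)$ and use strong convexity:
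\[
\langle\nabla\cH_t(\theta_t),\dot\theta_t\rangle\le\nu\Big(\langle\nabla\cH_t(\theta_t),\hat\theta_t-\theta_t\rangle+\frac\nu2|\hat\theta_t-\theta_t|^2\Big)\le-\nu\Delta_t .
\]
This proves \eqref{eq:descent}. The specific form of the learning rule is not used again.

\subsection*{Step 2: boundedness and convergence of the energy}
By It\^o's formula,
\[
\tfrac12\tr(\Lambda\,dQ)=\avg\Big(\big\langle\nabla\cI_t(x^{(j)}),dx^{(j)}\big\rangle+\tfrac12\tr\big(\nabla^2\cI_t(x^{(j)})\,d\langle x^{(j)}\rangle\big)\Big).
\]
By \eqref{eq:growth} and \eqref{eq:flow}, $|\nabla\cI_t(x^{(j)})-g_t|\le Ze^{-c\sigma_t}(1+|\bar u_t|)$. Insert \eqref{eq:flow} for $dx^{(j)}$ and use $\|D_t\|\le c\dot\sigma_t$. Then \eqref{eq:descent} becomes
\begin{equation}\label{eq:energy}
d\cE_t\le-\big(\langle g_t,D_tg_t\rangle+\nu\Delta_t\big)dt+a_t\,dt+dN_t ,
\end{equation}
where $a_t\ge0$ is progressively measurable, $N$ is a continuous local martingale, and
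\begin{equation}\label{eq:errors}
a_t\,dt+d\langle N\rangle_t\le Ze^{-c\sigma_t}(1+|\bar u_t|^2)\,d\sigma_t .
\end{equation}

By \eqref{eq:growth}, there is a constant $c_0$ such that $Y_t=\cE_t+c_0\ge1+\frac{m_0}2|\bar u_t|^2$. So $k_t=\int_0^ta_s/Y_s\,ds$ has a finite limit almost surely. By \eqref{eq:energy}, $e^{-k_t}Y_t$ is a nonnegative local supermartingale, and hence converges. This is the Robbins--Siegmund argument \cite{RS71}. It follows that $\cE_t$ has a finite limit $\cE_\infty$ and that $\sup_t|\bar u_t|<\infty$.

Now \eqref{eq:errors} and Lemma \ref{lem:mart}(b) control the tails of both error terms in \eqref{eq:energy}. For $s\le t\le\infty$ we obtain
\begin{equation}\label{eq:diss}
\cE_t+\int_s^t\big(\langle g,Dg\rangle+\nu\Delta\big)dr\le\cE_s+Ze^{-c\sigma_s}.
\end{equation}
The rest of the proof concerns a fixed path.

\subsection*{Step 3: a \L ojasiewicz inequality along the path}
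The minimizer and the minimum of $\theta\mapsto\frac12\tr(\Lambda(\theta)Q)-\frac12\log\det\Lambda(\theta)$ over $\Theta$ are Lipschitz functions of $Q$, by strong convexity and compactness. The matrix $Q_t$ is within $Ze^{-c\sigma_t}$ of $(F(\bar u_t)-z)(F(\bar u_t)-z)^\top$. Therefore
\begin{equation}\label{eq:compare}
\begin{aligned}
|\cE_t-\Delta_t-\cJ(\bar u_t)|&\le Ze^{-c\sigma_t},\\
|\theta_t-\theta^*(\bar u_t)|+|g_t-\nabla\cJ(\bar u_t)|&\le Z\big(\Delta_t^{1/2}+e^{-c\sigma_t}\big).
\end{aligned}
\end{equation}

Let $\mathcal K\subset\cX$ be the closure of the path of $\bar u$. Cover the compact set $\mathcal K\cap\{\cJ=\cE_\infty\}$ by finitely many open sets on which \eqref{eq:loj} holds. By compactness, there are $\delta\in(0,1)$ and $\kappa\in[\frac12,1)$, depending on the path, such that for all $u\in\mathcal K$,
\begin{equation}\label{eq:uloj}
|\cJ(u)-\cE_\infty|\le\delta\quad\Longrightarrow\quad|\cJ(u)-\cE_\infty|^\kappa\le Z|\Pi\nabla\cJ(u)| .
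\end{equation}
We claim that for all large $t$,
\begin{equation}\label{eq:ploj}
|\cE_t-\cE_\infty|^{2\kappa}\le Z\big(|\Pi g_t|^2+\Delta_t+e^{-c\sigma_t}\big).
\end{equation}
If $\Delta_t\ge\delta/2$, this holds because the left side is bounded. Otherwise \eqref{eq:compare} shows that $|\cJ(\bar u_t)-\cE_\infty|\le\delta$ for large $t$. The claim then follows from \eqref{eq:uloj}, \eqref{eq:compare} and $2\kappa\ge1$.

\subsection*{Step 4: convergence of the particles}
By Proposition \ref{prop:clock}, we can choose $c_*>0$ so small that the factors $e^{-c\sigma_t}$ in \eqref{eq:diss} and \eqref{eq:ploj} are at most $e^{-c_*\tau_t}$. Put
\[
U_t=\int_t^\infty\big(\langle g,Dg\rangle+\nu\Delta\big)ds+e^{-c_*\tau_t}.
\]
By \eqref{eq:diss}, $U_t\le|\cE_t-\cE_\infty|+Ze^{-c_*\tau_t}$. We also have $\langle g,Dg\rangle\ge\mu|\Pi g|^2$ and $\mu_t\le Z$. So for large $t$, \eqref{eq:ploj} gives
\[
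-\dot U_t\ge Z^{-1}\mu_t\big(|\Pi g_t|^2+\Delta_t+e^{-c_*\tau_t}\big)\ge Z^{-1}\mu_tU_t^{2\kappa}.
\]
Integrating this inequality yields
\begin{equation}\label{eq:U}
U_t\le Ze^{-\tau_t/Z}\ \text{ if }\kappa=\tfrac12,\qquad U_t\le Z(1+\tau_t)^{-\frac1{2\kappa-1}}\ \text{ if }\kappa>\tfrac12 .
\end{equation}

The function $\tau$ is continuous and strictly increasing. By Propositions \ref{prop:collapse} and \ref{prop:clock}, $\tau_t\ge c\ell_t-Z$. Fix $t$ with $\tau_t\ge1$, and define $t_i$ by $\tau_{t_i}=2^i\tau_t$ for $i\ge0$. Proposition \ref{prop:clock} gives $\sigma_{t_{i+1}}\le Z2^i\tau_t$. Since $|Dg|^2\le\|D\|\langle g,Dg\rangle$, the Cauchy--Schwarz inequality gives
\[
\int_{t_i}^{t_{i+1}}|Dg|\,ds\le\big(c\,\sigma_{t_{i+1}}U_{t_i}\big)^{1/2}\le Z\big(2^i\tau_tU_{t_i}\big)^{1/2}.
\]
By \eqref{eq:U}, the right side is at most $Z\exp(-2^i\tau_t/Z)$ if $\kappa=\frac12$, and at most $Z(2^i\tau_t)^{-(1-\kappa)/(2\kappa-1)}$ if $\kappa>\frac12$. Summing over $i$ gives $\int_t^\infty|Dg|\,ds\le Z\varphi_t$, with $\varphi_t$ as in \eqref{eq:rate}. Since $\bar u$ is bounded, the other terms in \eqref{eq:flow} have tails of size at most $Ze^{-c\sigma_t}$. Hence $\bar u_t$ has a limit $u_\infty\in\cX$, and
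\begin{equation}\label{eq:urate}
\max_j|u_t^{(j)}-u_\infty|\le Z\varphi_t,\qquad U_t\le Z\varphi_t^2 .
\end{equation}

\subsection*{Step 5: identification of the limit and the rate}
By \eqref{eq:compare}, $\Delta_t\to\cE_\infty-\cJ(u_\infty)$. Since $\Delta$ is integrable, this limit is zero. Then \eqref{eq:compare} gives $\theta_t\to\theta^*(u_\infty)$ and $g_t\to\nabla\cJ(u_\infty)$. We have $\int_0^\infty\mu|\Pi g|^2dt<\infty$ and $\int_0^\infty\mu\,dt=\infty$, so $\Pi\nabla\cJ(u_\infty)=0$.

We now know that $\bar u_t\to u_\infty$ and $\cE_\infty=\cJ(u_\infty)$. For large $t$ we may therefore replace \eqref{eq:uloj} by \eqref{eq:loj} at $a=u_\infty$. Thus \eqref{eq:urate} holds for every exponent $\kappa$ that is admissible at $u_\infty$.

It remains to bound $|\theta_t-\theta_\infty|$. Since $u_\infty$ is critical on $\cX$ and $\nabla\cJ$ is locally Lipschitz, $|\cJ(\bar u_s)-\cJ(u_\infty)|\le Z\varphi_s^2$. For $t\geq1$ and $s\in[t-1,t]$, \eqref{eq:diss} and \eqref{eq:compare} then give $\Delta_t\le\Delta_s+Z\varphi_{t-1}^2$. Integrating over $s$, we obtain
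\[
\Delta_t\le\nu^{-1}U_{t-1}+Z\varphi_{t-1}^2\le Z\varphi_t^2 .
\]
By \eqref{eq:compare} and the local Lipschitz continuity of $\theta^*$, $|\theta_t-\theta_\infty|\le Z\varphi_t$. This proves \eqref{eq:rate}. \qed

\begin{thebibliography}{99}

\bibitem{Ben16} M.~Bena\"im, \emph{On strict convergence of stochastic gradients}, arXiv:1610.03278.

\bibitem{BDM} A.~N.~Bishop and P.~Del Moral, \emph{On the stability of matrix-valued Riccati diffusions}, arXiv:1808.00235.

\bibitem{BSWW19} D.~Bl\"omker, C.~Schillings, P.~Wacker and S.~Weissmann, \emph{Well posedness and convergence analysis of the ensemble Kalman inversion}, Inverse Problems 35 (2019); arXiv:1810.08463.

\bibitem{BDL07} J.~Bolte, A.~Daniilidis and A.~Lewis, \emph{The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems}, SIAM J. Optim. 17 (2007), 1205--1223.

\bibitem{Bor97} V.~S.~Borkar, \emph{Stochastic approximation with two time scales}, Systems Control Lett. 29 (1997), 291--294.

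\bibitem{CIRS18} N.~K.~Chada, M.~A.~Iglesias, L.~Roininen and A.~M.~Stuart, \emph{Parameterizations for ensemble Kalman inversion}, Inverse Problems 34 (2018); arXiv:1709.01781.

\bibitem{CST20} N.~K.~Chada, A.~M.~Stuart and X.~T.~Tong, \emph{Tikhonov regularization within ensemble Kalman inversion}, SIAM J. Numer. Anal. 58 (2020); arXiv:1901.10382.

\bibitem{CT22} N.~K.~Chada and X.~T.~Tong, \emph{Convergence acceleration of ensemble Kalman inversion in nonlinear settings}, Math. Comp. 91 (2022); arXiv:1911.02424.

\bibitem{CHMW26} B.~Che, D.~Z.~Huang, X.~Mao and W.~Wang, \emph{Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout}, arXiv:2611.19845.

\bibitem{DK21} S.~Dereich and S.~Kassing, \emph{Cooling down stochastic differential equations: almost sure convergence}, arXiv:2106.03510.

\bibitem{ILS13} M.~A.~Iglesias, K.~J.~H.~Law and A.~M.~Stuart, \emph{Ensemble Kalman methods for inverse problems}, Inverse Problems 29 (2013), 045001.

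\bibitem{IY21} M.~Iglesias and Y.~Yang, \emph{Adaptive regularisation for ensemble Kalman inversion}, arXiv:2006.14980.

\bibitem{KSS23} H.~Kim, D.~Sanz-Alonso and A.~Strang, \emph{Hierarchical ensemble Kalman methods with sparsity-promoting generalized gamma hyperpriors}, arXiv:2205.09322.

\bibitem{PS22} F.~Parzer and O.~Scherzer, \emph{On convergence rates of adaptive ensemble Kalman inversion for linear ill-posed problems}, arXiv:2104.10895.

\bibitem{RS71} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in: Optimizing Methods in Statistics, Academic Press, 1971, 233--257.

\bibitem{SS17} C.~Schillings and A.~M.~Stuart, \emph{Analysis of the ensemble Kalman filter for inverse problems}, SIAM J. Numer. Anal. 55 (2017); arXiv:1602.02020.

\bibitem{W22} S.~Weissmann, \emph{Gradient flow structure and convergence analysis of the ensemble Kalman inversion for nonlinear forward models}, Inverse Problems 38 (2022); arXiv:2203.17117.

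\bibitem{W26} S.~Weissmann, \emph{Ensemble Kalman inversion with non-smooth regularization}, arXiv:2603.21916.

\bibitem{WCST} S.~Weissmann, N.~K.~Chada, C.~Schillings and X.~T.~Tong, \emph{Adaptive Tikhonov strategies for stochastic ensemble Kalman inversion}, Inverse Problems 38 (2022); arXiv:2110.09142. Numbering refers to the arXiv version.

\end{thebibliography}

\end{document}
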